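\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pf}{P_{\mathrm{f}}}
\newcommand{\tPr}{\widetilde{\Pr}}
\newcommand{\tEx}{\widetilde{\mathbb{E}}}

\begin{document}

\title{On the Asymptotic Optimality of Random Linear Codes over Large-Alphabet Gilbert-Elliott Erasure Channels above the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether any code, linear or not, can serve a queue over an erasure channel better than a random linear code.
We study codes with $q^K$ codewords on a Gilbert-Elliott channel with erasure probabilities in $(0,1)$, at rates above the critical rate and up to capacity.
For every sufficiently large prime power $q$, held fixed as the block length grows, no code gains even a fixed fraction of one parity symbol over a random linear code.
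This determines the minimum error probability up to a factor $1+o(1)$ and gives a stochastic lower bound on the queue.
On memoryless channels with the same alphabets, the smallest mean overhead of a zero-error rateless code tends to $\sum_{i\geq 1}1/(q^i-1)$ symbols.
These conclusions hold for every prime power if a block is accepted only when its erasure pattern is correctable for all messages.
Without that requirement, random linear codes are not optimal for $q=2$.
\end{abstract}

\section{Introduction}

Random linear codes are the customary model of a good erasure code.
Their failure probability is explicit and depends only on the number of erasures.
Parag, Chamberland, Pfister and Narayanan~\cite{PCPN} used this property to analyze a queue served over a Gilbert-Elliott erasure channel, and to select the code rate.
Such an analysis describes one ensemble.
It leaves open whether a better code would shorten the queue.

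Existing converses do not settle the matter.
On memoryless erasure channels, they differ from the random coding bound by a constant factor above the critical rate~\cite{Elias,AW}, and by a bounded number of symbols at a fixed error probability~\cite{PPV}.
The standard converse is met by maximum distance separable codes~\cite{VGV}, which cease to exist when the length grows over a fixed alphabet.
A similar gap appears for rateless codes that stop upon an acknowledgment~\cite{Devassy}.

The closest exact results concern linear codes or matroids.
Simplex codes minimize, among linear codes with their parameters, the mean number of random reads needed for decoding~\cite{Gross,Kong}, as conjectured in~\cite{BRY}.
A related extremal problem for matroid bases is treated in~\cite{PWW}.
An arbitrary code has no rank function, and the restriction matters, since some nonlinear binary codes outperform all linear codes of the same size~\cite{LMC}.

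In this article, we prove a converse for all codes with $q^K$ codewords that matches the random linear ensemble asymptotically.
It applies to erasure probabilities in $(0,1)$ and to rates above the critical rate, up to capacity.
It also covers the rare-transition regime of~\cite{HCP} at rates between the capacities of the two states.
Under the usual average error criteria, we need the prime power $q$ to exceed an absolute constant $q_0$, which is very large in our proof.
If decodability must hold for all messages at once, every prime power is allowed, and the binary failure probability used in~\cite{PCPN} is itself the fundamental limit.

The proof has two parts.
Messages that have agreed on many random positions tend to agree on another one.
This observation is an instance of dependent random choice~\cite{FS}.
The main work is a sharp, non-asymptotic inequality, which says that random linear maps are the fastest way to separate such messages.

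\section{Channel Abstraction and Coding}

Symbols from an alphabet of size $q$ cross a channel whose state $C_n\in\{b,g\}$ is a Markov chain.
The state moves from $b$ to $g$ with probability $\alpha\in(0,1)$, and back with probability $\beta\in(0,1)$.
Given the states, symbols are erased independently, with probability $\varepsilon_c$ in state $c$.
We fix a prime power $q$ and $0<\varepsilon_g\leq\varepsilon_b<1$.
Equal erasure probabilities give the memoryless channel.
Until Section~\ref{section:queue}, all channel probabilities are conditioned on $C_1=c$ and $C_{N+1}=c'$, for arbitrary $c,c'$.

\subsection{Distribution of Erasures}

A block of length $N$ carries $K$ information symbols and suffers $E$ erasures.
Its \emph{surplus} is $D=N-K-E$.
We call a sequence of systems with $N\to\infty$ \emph{regular} if there are numbers $z_N\to z\in[1,q)$ such that
\begin{equation}\label{eq:regular}
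\tPr(D=0)\geq N^{-O(1)},
\end{equation}
where $\tPr$ is the channel law reweighted in proportion to $z_N^{-D}$.

As in~\cite{PCPN}, let $\mathbf{P}_x$ be the transition matrix with row $c$ multiplied by $1-\varepsilon_c+\varepsilon_c x$.
The generating function of $E$ is proportional to $[\mathbf{P}_x^N]_{c,c'}$.
Let $\varrho(x)$ be the Perron root of $\mathbf{P}_x$, and put $R(x)=1-x\varrho'(x)/\varrho(x)$.
Then $R(1)$ is the capacity and $R(q)$ is the critical rate.

\begin{lemma}\label{lemma:regular}
A sequence with $K/N\to R$ is regular in each of the following cases.
\begin{enumerate}
\item The parameters $\alpha,\beta$ are fixed and $R(q)<R\leq R(1)$.
\item The products $N\alpha,N\beta$ have finite positive limits and $1-\varepsilon_b<R<1-\varepsilon_g$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal{P}$ be the set of positions in the more frequent state.
Let $\mathcal{F}$ be generated by the states and the erasures outside $\mathcal{P}$.
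Under $\tPr$ and given $\mathcal{F}$, the number of erasures in $\mathcal{P}$ is binomial, with at least $N/2$ trials and a parameter bounded away from $0$ and $1$.
By the de Moivre--Laplace theorem, $\tPr(D=0|\mathcal{F})=\Omega(N^{-1/2})$ whenever $\tEx[D|\mathcal{F}]=O(\sqrt N)$.

In the first case, $\log[\mathbf{P}_x^N]_{c,c'}=N\log\varrho(x)+O(1)$ on a complex neighborhood of any compact positive interval.
Under the weight $x^{-D}$, the count $E$ therefore has mean $N(1-R(x))+O(1)$ and variance $-NxR'(x)+O(1)$.
The binomial part makes this variance $\Omega(N)$, so $R'<0$.
Choose $z_N$ with $R(z_N)=K/N$ and apply Chebyshev's inequality.

In the second case, take $z_N=1$.
Some state path with at most two transitions puts the conditional mean of $D$ in $[-1,1]$.
This path has probability $\Omega(N^{-2})$, and we apply Chebyshev's inequality conditionally on it.
\end{IEEEproof}

\subsection{Probability of Decoding Failure}

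A code is any map from $q^K$ equally likely messages to words of length $N$.
A set of received positions partitions the messages into \emph{lists}, according to their symbols at those positions.
Fix $\omega\in\{0,1\}$.
A list of size $m$ has cost $\chi(m)=m-\omega$ if $m\geq2$, and zero otherwise.
Define
\[
F=q^{-K}\,\Ex\sum_{\text{lists }B}\chi(|B|).
\]
For $\omega=0$, this is the failure probability of a decoder that never guesses.
For $\omega=1$, it is the error probability of maximum likelihood decoding.
We also consider the probability $F^*$ that the erasure pattern is \emph{uncorrectable}, meaning that some list has two or more messages.
Statements about $F^*$ always use $\omega=0$, for which $F^*=F$ when the code is linear.

Imposing $n$ uniform linear constraints on $\mathbb{F}_q^d$ leaves a space of random dimension $V_n$.
This Markov chain stays at $v$ with probability $q^{-v}$ and otherwise moves to $v-1$.
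Put
\[
u_d(n)=\Ex\left[q^{-V_n}\chi(q^{V_n})\,\middle|\,V_0=d\right],\qquad \ell_d(n)=\sum_{i\geq n}u_d(i).
\]
Then $u_0=0$, and $u_d(n)$ is nondecreasing in $d$ and nonincreasing in $n$.
For $d,n\geq1$,
\begin{equation}\label{eq:chain}
u_d(n)=(1-q^{-d})u_{d-1}(n-1)+q^{-d}u_d(n-1).
\end{equation}
In particular, $u_d(d+j)$ increases with $d$ to a limit $P_\infty(j)$.

A code defined by $N-K$ uniform parity checks fails on $e$ erasures with probability $\Pf(N-K,e)=u_e(N-K)$.
For $\omega=0$ and $0\leq e\leq N-K$, this is the familiar expression
\[
\Pf(N-K,e)=1-\prod_{i=0}^{e-1}\left(1-q^{i-(N-K)}\right).
\]
It follows that $P_\infty(j)\leq q^{-j}$ for both values of $\omega$.
Write $\Pf(N-K)=\Ex\,\Pf(N-K,E)$, which is at most $\Ex P_\infty(D)$.
By passing to a subcode if necessary, we find a linear code of dimension $K$ that fails with probability at most $\Pf(N-K)$.

\section{The List Splitting Process}

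Let $h$ be a random map from a finite set to $\{1,\ldots,q\}$.
For a set or tuple $A$, let $p(A)$ be the probability that $h$ is constant on $A$.
We call $h$ \emph{admissible} if
\[
p(A)\geq q^{1-|A|}\quad\text{for every nonempty }A.
\]
Tuples may repeat entries, and $|A|$ then denotes length.
Independent copies $h_1,h_2,\ldots$ of $h$ split a set $B$ into successively finer lists.
Uniform linear maps on $\mathbb{F}_q^d$ are admissible, and they attain equality in both lemmas below when $B=\mathbb{F}_q^d$.

\subsection{Separating All Messages}

\begin{lemma}\label{lemma:pattern}
If $h$ is admissible, $|B|=q^d$ and $n\geq d$, then $(h_1,\ldots,h_n)$ is injective on $B$ with probability at most $\prod_{i=0}^{d-1}(1-q^{i-n})$.
\end{lemma}

\begin{IEEEproof}
The function $\Pi(x)=\prod_{i\geq1}(1-xq^{-i})$ is nonnegative, decreasing and convex on $[0,q]$, and $\Pi(qx)=(1-x)\Pi(x)$.
We prove the bound $\Pi(mq^{-n})/\Pi(q^{-n})$ for every set of size $1\leq m\leq q^n$, by induction on $n$.
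The case $n=0$ is trivial.

The largest list produced by $h_1$ has size $m_1\in[m/q,m]$.
Admissibility of pairs gives
\[
\Ex m_1\geq 1+(m-1)/q=(1-1/m)(m/q)+(1/m)m.
\]
The other maps must be injective on that list, which is impossible if $m_1>q^{n-1}$.
By induction and convexity, the probability is at most
\[
\frac{\Ex\,\Pi(m_1q^{1-n})}{\Pi(q^{1-n})}
\leq\frac{(1-\frac1m)\Pi(mq^{-n})+\frac1m\Pi(mq^{1-n})}{\Pi(q^{1-n})}
=\frac{\Pi(mq^{-n})}{\Pi(q^{-n})}.
\]
Setting $m=q^d$ gives the result.
\end{IEEEproof}

\subsection{Separating a Typical Message}

Let $W_n(B)$ be the sum, over all $i\geq n$, of the expected total cost of the lists produced by $h_1,\ldots,h_i$.
We aim to show that $W_n(B)\geq q^d\ell_d(n)$ when $|B|=q^d$.

A linear map either splits such a list evenly or, with probability $q^{-d}$, leaves it whole.
Any other law must leave the list nearly whole about as often, or pay for it later.
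To show this, we test admissibility on tuples that play the role of affine bases.
The induction must also charge a list for having too many tuples that look affinely independent.
Accordingly, let $g_d(B)$ be the fraction of tuples $A\in B^{d+2}$ with $p(A)\leq q^{-d-1/2}$, where $g_d(\emptyset)=0$.
Put
\[
\theta=q^{-1/24},\qquad t_d=\theta/d^2,\qquad s_d=\theta^3+t_1+\cdots+t_d.
\]

\begin{lemma}\label{lemma:main}
There is an absolute constant $q_0$ with the following property.
For $q\geq q_0$, every admissible $h$, all $d,n\geq0$, and every set $B$ of size $m$,
\begin{equation}\label{eq:main}
W_n(B)\geq m\ell_d(n)-s_du_d(n)(q^d-m)^+
+u_{d+1}(n)\left[(1-s_d)(m-q^d)^++\theta^3g_d(B)\right].
\end{equation}
\end{lemma}

\begin{IEEEproof}
All implied constants are absolute, and all estimates hold for large $q$, uniformly in $d$ and $n$.
In particular, $s_d\leq2\theta$.
For $d\geq1$, write $n'=(n-1)^+$, $U=u_d(n')$ and $\Delta=U/(1-q^{-d})$.
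Summing \eqref{eq:chain} gives
\begin{align}
\ell_d(n)-\ell_{d-1}(n)&=u_d(n)/(1-q^{-d}),\label{eq:diff}\\
\ell_d(n)&=\mathbf{1}_{n=0}(1-\omega q^{-d})+\ell_{d-1}(n')+q^{-d}\Delta.\label{eq:step}
\end{align}
From any state, one step of the chain $V$ retains at least a fraction $1/q$ of the expected cost per message.
Together with \eqref{eq:chain}, this yields
\begin{equation}\label{eq:order}
u_{d-1}(n')\leq u_d(n)\leq U\leq qu_d(n),\qquad u_{d+1}(n)\leq\Delta.
\end{equation}

\emph{Step 1: Reduction to a single split.}
For $m\geq2$, the expected cost after $i$ maps is at least $(m-\omega)q^{-i}$.
For $\omega=0$, give each point a fixed partner; for $\omega=1$, count the points that stay with one fixed point.
Since $u_1(n)=(1-\omega/q)q^{-n}$,
\begin{equation}\label{eq:base}
W_n(B)\geq\frac{(m-\omega)q^{-n}}{1-1/q}
\geq\max\left\{(m-1)u_1(n),\ m\ell_1(n)-\tfrac4q u_1(n)(q-m)^+\right\}.
\end{equation}
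This proves \eqref{eq:main} for $d=0$, where $m\leq1$ is trivial.
For $d\geq1$ and $m\leq1$, the right side of \eqref{eq:main} is nonpositive, because $\ell_d(n)\leq2du_d(n)$.

Suppose that \eqref{eq:main} fails.
Choose the smallest such $d$, then the smallest $n$, and then a set $B$ with the largest deficit.
Write this deficit as $v\Delta>0$.
We have $d\geq1$ and $m\geq2$.
Put
\[
y_+=(m-q^d)^+,\qquad y_-=(q^d-m)^+,\qquad Y=t_d(y_++y_-/q).
\]
If $d=1$, then $y_-<\theta q$.
Otherwise \eqref{eq:base} and $u_2(n)\leq2qu_1(n)$ would imply \eqref{eq:main}.

Let $h$ split $B$ into possibly empty parts $B_1,\ldots,B_q$ of sizes $m_1\geq\cdots\geq m_q$.
Then
\[
W_n(B)=\mathbf{1}_{n=0}(m-\omega)+\Ex\sum_jW_{n'}(B_j).
\]
Define $G=q^{-1}\sum_jg_{d-1}(B_j)$ and
\begin{align*}
r&=\sum_j(m_j-q^{d-1})^+-y_+=\sum_j(q^{d-1}-m_j)^+-y_-\geq0,\\
\Gamma&=\frac1\Delta\Big[\sum_jW_{n'}(B_j)-m\ell_{d-1}(n')-(1-s_{d-1})Uy_++s_{d-1}u_d(n)y_-\Big].
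\end{align*}
Applying \eqref{eq:main} at $(d-1,n')$ to every part, and using \eqref{eq:order}, we get
\begin{equation}\label{eq:any}
\Gamma\geq(1-5\theta)r+\tfrac12\theta^3qG\geq0.
\end{equation}
On the other hand, \eqref{eq:step} and the definition of $v$ give
\begin{align*}
\Delta\,\Ex\Gamma={}&mq^{-d}\Delta+\mathbf{1}_{n=0}\,\omega(1-mq^{-d})-t_du_d(n)y_-\\
&+\left[(1-s_d)u_{d+1}(n)-(1-s_{d-1})U\right]y_++\theta^3u_{d+1}(n)g_d(B)-v\Delta.
\end{align*}
The second term is at most $t_du_d(n)y_-/2$, since $u_d(0)\geq1/2$.
By \eqref{eq:order}, the coefficient of $y_+$ is at most $(q^{-d}-t_d)\Delta$, and $u_d(n)\geq\Delta/(2q)$.
Hence
\begin{equation}\label{eq:upper}
\Ex\Gamma\leq mq^{-d}+\theta^3g_d(B)-Y/4-v.
\end{equation}
As $mq^{-d}\leq1+\theta Y$, inequalities \eqref{eq:any} and \eqref{eq:upper} force $Y\leq5$ and $\Ex r\leq2$.
With the separate bound on $y_-$ for $d=1$, we obtain
\begin{equation}\label{eq:near}
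y_+\leq5d^2/\theta,\qquad y_-\leq5qd^2/\theta,\qquad d\,|mq^{-d}-1|\leq\theta.
\end{equation}

\emph{Step 2: A law for test tuples.}
Let $X(A)=q^{|A|-1}p(A)-1$, which is nonnegative by admissibility.
Extend a nonempty tuple $A$ from $B$ by $j\geq1$ independent uniform entries, to a tuple $A'$ of length $d+1-a$, where $a\geq0$.
We claim that
\begin{equation}\label{eq:extend}
\Ex X(A')\leq\theta^{-2}\left(X(A)+q^{-a/2}\right).
\end{equation}
Put $\phi=(q^{d-1}+y_+)/m\leq1/2$.
Since $m_1/m\leq\phi+r/m$, convexity on $[\phi,1]$ gives $(m_1/m)^j\leq\phi^j+2r/m$.
Thus $\Ex p(A')\leq\phi^jp(A)+4/m$, and
\[
\Ex X(A')\leq(q\phi)^j(1+X(A))-1+8q^{-a}.
\]
For $d=1$, we have $j=1$, $a=0$ and $q\phi=O(1/\theta)$.
For $d\geq2$, \eqref{eq:near} and $a\leq d-1$ give
$(q\phi)^j\leq1+O(d^3q^{1-d}/\theta)\leq1+O(q^{-a/2}/\theta)$.
This proves \eqref{eq:extend}.

We now build a random tuple in $B^{d+1}$, starting from one uniform entry.
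Run through the values $a\in\{0,1,3,7,\ldots\}$ with $a<d$, in decreasing order.
At stage $a$, extend the tuple to length $d+1-a$ by independent uniform entries, conditioned on $X\leq q^{1/8-a/4}$.
This stage adds at most $a+1$ entries and starts from a tuple with $X\leq q^{-a/2}$.
By \eqref{eq:extend} and Markov's inequality, the conditioning removes probability at most $2\theta q^{-a/4}$.

The resulting law $\nu$ therefore has density at most $1+O(\theta)\leq2$ relative to the uniform law.
It is supported on
\[
\mathcal{G}=\{A\in B^{d+1}:p(A)\leq q^{1/2-d}\}.
\]
Consider an entry added at stage $a$, and a point $x\in B$.
For a uniform tuple of length $d+1-a$ with that entry fixed at $x$, \eqref{eq:extend} bounds the probability of violating the stage condition by $\theta q^{-a/4}$.
The earlier entries have density at most $2$ under $\nu$.
Hence the entry equals $x$ with $\nu$-probability at least $(1-2\theta q^{-a/4})/m$.
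These relative losses sum to $O(\theta)$ over all entries.

Let $S\subset B$ have size $\eta m$, and let $Z$ count the entries in $S$ among the first $k\leq d+1$.
Since $\mathbf{1}_{Z=1}\geq Z-Z(Z-1)$,
\begin{equation}\label{eq:hit}
\nu(Z=1)\geq(k-O(\theta))\eta-2k^2\eta^2.
\end{equation}

\emph{Step 3: Splits that leave the list nearly whole.}
Write $m_1=(1-\eta)m$, and let $\mathcal{C}$ be the event $\eta\leq\eta_0=10^{-3}$.
Define
\[
f=\Pr(\mathcal{C}),\qquad\sigma=m\,\Ex[\eta;\mathcal{C}],\qquad
\kappa(A)=\Pr(\mathcal{C},\ h\text{ is constant on }A).
\]
On $\mathcal{C}$ we have $r\geq q^d/2$, so $f\leq4q^{-d}$.
On this event, set
\[
k=\min\{d+1,\lceil\log_q(1/\eta)\rceil+3\},\qquad i=d+1-k,
\]
with $k=d+1$ if $\eta=0$.
Then $k\geq2$, $k\eta\leq0.005$ and $k^2\eta\leq0.025$.

If $i\geq1$, then $q^{i+1}\leq\eta m$, and \eqref{eq:main} at $(i,n')$ gives
\[
\sum_{j\geq2}W_{n'}(B_j)\geq\eta m\left(\ell_i(n')-2\theta U\right).
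\]
The same bound is trivial for $i=0$.
For the largest part,
\[
W_{n'}(B_1)\geq m_1\ell_d(n')-sU(y_-+\eta m)-v\Delta.
\]
Here $s=4/q$ if $d=1$, by \eqref{eq:base}, and $s=2\theta$ if $d\geq2$, by the extremal choice of $n$ and $B$.
Also, $\ell_d(n')-\ell_i(n')\leq(k-1+\theta)U$ by \eqref{eq:diff}.
Combining these bounds shows that, on $\mathcal{C}$,
\[
\Gamma\geq m\left[1-(k-\tfrac34)\eta\right]-y_+-sy_--v.
\]
For either value of $s$, we have $f(y_++sy_-)\leq\theta Y$.

The bracket is at least $0.99$, so comparison with \eqref{eq:upper} yields $f\leq1.1q^{-d}$.
Moreover, \eqref{eq:hit} with $S=B\setminus B_1$ shows that the tuples on which $h$ is constant have $\nu$-probability at most $1-(k-\frac14)\eta$.
Therefore
\begin{equation}\label{eq:collapse}
\Ex[\Gamma;\mathcal{C}]\geq m\,\Ex_\nu\kappa(A)+\sigma/2-\theta Y-fv.
\end{equation}

\emph{Step 4: The remaining splits.}
Put $\bar r=\Ex[r;\mathcal{C}^c]$ and $\bar G=\Ex[G;\mathcal{C}^c]$.
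For $A$ uniform on $B^{d+1}$, define
\[
I=m\,\Ex\left[(p(A)-\kappa(A))\mathbf{1}_{A\in\mathcal{G}}\right]
=\Ex\Big[m^{-d}\sum_jm_j^{d+1}g_{d-1}(B_j);\mathcal{C}^c\Big].
\]
Each term in the sum is at most
$q^{(d-1)(d+1)}g_{d-1}(B_j)+(m_j^{d+1}-q^{(d-1)(d+1)})^+$.
By \eqref{eq:near}, the last integrand is thus at most
\[
2G+(r+y_+)\Lambda,\qquad\Lambda=\sum_{a=0}^d(m_1/m)^{d-a}(q^{d-1}/m)^a.
\]
On $\mathcal{C}^c$, we have $\Lambda\leq(1-\eta_0)(1+O(1/q))$.
If $r\geq4y_+/\eta_0$, this gives $(r+y_+)\Lambda\leq(1-\eta_0/2)r$.
Otherwise $m_1\leq q^{d-1}+O(y_+)\leq mq^{-1/2}$, and
$(r+y_+)\Lambda\leq O(y_+)(d+1)q^{-d/2}\leq\theta Y$.
Consequently,
\begin{equation}\label{eq:I}
I\leq(1-\eta_0/2)\bar r+2\bar G+\theta Y.
\end{equation}
Admissibility and the properties of $\nu$ imply
$m\,\Ex_\nu\kappa(A)\geq mq^{-d}-(1+O(\theta))I$.
Use this in \eqref{eq:collapse}, apply \eqref{eq:any} on $\mathcal{C}^c$, and compare the total with \eqref{eq:upper}.
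The terms $mq^{-d}$ cancel, leaving
\begin{equation}\label{eq:slack}
\sigma/2+\eta_0\bar r/4+\bar G+Y/8+(1-f)v\leq\theta^3g_d(B).
\end{equation}

\emph{Step 5: Closing the induction.}
It suffices to prove that $g_d(B)=O(I+\sigma)$.
Indeed, \eqref{eq:I} then shows that the first four terms of \eqref{eq:slack} sum to at least its right side, which contradicts $v>0$.

By \eqref{eq:extend}, a tuple of length at most $d+1$ with $X\leq1$ has at least half of its extensions to length $d+1$ in $\mathcal{G}$.
If $f<0.8q^{-d}$, then $p(A)-\kappa(A)\geq0.2q^{-d}$ throughout $B^{d+1}$.
Hence $I\geq1/20$, and we are done.

Assume that $f\geq0.8q^{-d}$, and let $w=\lceil(d+3)/2\rceil\leq d+1$.
Call $H\in B^w$ \emph{weak} if $\kappa(H)\leq0.6q^{-d}$.
Take a tuple $A$ counted by $g_d(B)$, and let $H_1,H_2$ consist of its first and last $w$ entries.
These overlap, so
\[
\kappa(H_1)+\kappa(H_2)\leq f+p(A)\leq1.2q^{-d}.
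\]
One of them is weak, and thus $g_d(B)\leq2\Pr(H\text{ is weak})$ for uniform $H$.

Every extension $A\in B^{d+1}$ of a weak tuple satisfies $p(A)-\kappa(A)\geq0.4q^{-d}$.
It follows that
\[
\Pr(H\text{ is weak},\ X(H)\leq1)\leq10I.
\]
Next, let $\pi(x)=\Pr(\mathcal{C},x\notin B_1)$, whose average over $B$ is $\sigma/m$.
For a weak tuple, the sum of $\pi$ over its entries is at least $f-\kappa(H)\geq0.2q^{-d}$.
Given any one entry, \eqref{eq:extend} bounds the probability of $X(H)>1$ by
\[
\min\left\{1,\theta^{-2}q^{-\lfloor(d-1)/2\rfloor/2}\right\}\leq3/w.
\]
Therefore
\[
\Pr(H\text{ is weak},\ X(H)>1)\leq5q^d\,w\,\frac{\sigma}{m}\,\frac3w\leq30\sigma.
\]
This gives $g_d(B)\leq20I+60\sigma$ and completes the proof.
\end{IEEEproof}

\section{Optimality of Random Linear Codes}

\subsection{Exchangeable Erasures}

Fix disjoint sets of positions $S_0$ and $\mathcal{P}$, and put $k_0=K-|S_0|$.
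Suppose the receiver observes $S_0$ and a uniform subset of $\mathcal{P}$ of size $k_0+j$.
Let $\varphi(j)$ and $\varphi^*(j)$ be the resulting values of $F$ and $F^*$.
There are at most $q^{K+j}$ lists, so both values are at least $1-q^j$.

\begin{lemma}\label{lemma:pool}
As $\min\{k_0,|\mathcal{P}|-k_0\}\to\infty$, the following hold uniformly over codes.
\begin{enumerate}
\item For every $q$ and every fixed $j$, we have $\varphi^*(j)\geq P_\infty(j)-o(1)$.
\item For $q\geq q_0$, every integer $j_0$ and every $\zeta>0$, there is a $J$ such that
\[
\sum_{j=j_0}^J\varphi(j)\geq\sum_{j\geq j_0}P_\infty(j)-\zeta-o(1).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix large integers $d,t$ and a tolerance $\delta>0$.
Order $\mathcal{P}$ at random and condition on its first $k_0-d-t$ positions.
Let $h$ return the symbol of a message at a uniform remaining position.
Any fixed number of further positions can be replaced by independent copies of $h$, at a cost $o(1)$ in total variation.

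Assign independent uniform symbols to the $K-d-t$ positions known so far, and let $B'$ be the set of matching messages.
Do the same for the next $t$ maps to obtain $B\subset B'$.
Then $\Ex|B'|=q^{d+t}$ and $\Ex|B|=q^d$.
Call a list \emph{defective} if it has a nonempty subset $A$ with $p(A)<(1-\delta)q^{1-|A|}$.
A given $A\subset B'$ lies in $B$ with probability $(p(A)/q)^t$.
Given $B'$, a union bound shows that $B$ is defective with probability at most $(1-\delta)^t(1+q^{-t})^{|B'|}$.
By Markov's inequality,
\begin{equation}\label{eq:defect}
\Pr(B\text{ is defective})\leq q^dt^{-1/2}+(1-\delta)^te^{\sqrt t},
\end{equation}
which vanishes as $t\to\infty$.

For the first claim, the case $j<0$ is trivial.
For $j\geq0$, consider all $q^{K-d}$ possible values of $B$, indexed by the assigned symbols.
If one has size above $q^{d+j}$, the last $d+j$ maps cannot separate it.
Suppose that none does.
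By \eqref{eq:defect}, except with vanishing probability, less than a fraction $q^{-d-j}$ of them are defective.
Their average size is $q^d$, so some list that is not defective has at least $q^d$ messages.
The laws of maps on $q^d$ points form a compact simplex.
Hence Lemma~\ref{lemma:pattern} applies to these messages, up to an error that vanishes with $\delta$.
Let $t\to\infty$, then $\delta\to0$, then $d\to\infty$.

For the second claim, put $n=d+j_0\geq0$.
For admissible laws, Lemma~\ref{lemma:main} implies $W_n(B)\geq L(|B|)$, where
\[
L(m)=m\ell_d(n)+\tfrac12u_d(n)(m-q^d).
\]
Let $W^J(B)$ be the sum defining $W_n(B)$, truncated at $i=d+J$.
The cost after $i$ maps is at least $|B|-q^i$.
By keeping more than $\ell_d(n)+1$ terms, we find an $m_0$ such that $W^J(B)\geq L(|B|)$ whenever $|B|>m_0$ and $J$ is large, for any law.

There are also $J$ and $\delta$ such that $W^J(B)\geq L(|B|)-\zeta/3$ whenever $|B|\leq m_0$ and $B$ is not defective.
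Otherwise, take a convergent sequence of counterexamples with $J\to\infty$ and $\delta\to0$.
Each truncation is continuous in the law, so the admissible limit would violate Lemma~\ref{lemma:main}.
Since $L$ is affine and $\Ex|B|=q^d$,
\[
\sum_{j=j_0}^J\varphi(j)=q^{-d}\,\Ex W^J(B)+o(1)
\geq\ell_d(d+j_0)-\zeta/3-|L(m_0)|\Pr(B\text{ is defective})-o(1).
\]
Finally, $\ell_d(d+j_0)$ increases to $\sum_{j\geq j_0}P_\infty(j)$.
Choose $d$ first, then $J$ and $\delta$, and then $t$.
\end{IEEEproof}

\subsection{Correlated Erasures}

\begin{theorem}\label{theorem:main}
Let $q\geq q_0$ be a prime power and $\omega\in\{0,1\}$.
Along any regular sequence, and in particular in both cases of Lemma~\ref{lemma:regular}, all codes with $q^K$ codewords satisfy
\begin{equation}\label{eq:theorem}
F\geq\Ex P_\infty(D)-o(\Pr(D=0))
\end{equation}
uniformly.
Consequently, for every $\zeta\in(0,1)$ and all large $N$,
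\begin{equation}\label{eq:sandwich}
(1-\zeta)\Pf(N-K)+\zeta\Pf(N-K+1)\leq\min_{\text{codes}}F\leq\Pf(N-K),
\end{equation}
and $\min F=(1+o(1))\Pf(N-K)$.
With $\omega=0$, the same statements hold for $F^*$ and every prime power $q\geq2$.
\end{theorem}

\begin{IEEEproof}
Take $\mathcal{P}$ and $\mathcal{F}$ as in Lemma~\ref{lemma:regular}, and let $S_0$ be the received positions outside $\mathcal{P}$.
Given $\mathcal{F}$ and $D=j$, the received subset of $\mathcal{P}$ is uniform.
Write $\varphi_{\mathcal{F}}(j)$ for the conditional failure probability.
On the event $\mathcal{E}=\{|\tEx[D|\mathcal{F}]|\leq N^{2/3}\}$, both $k_0$ and $|\mathcal{P}|-k_0$ are $\Omega(N)$, so Lemma~\ref{lemma:pool} applies.

Let $|j|\leq N^{1/4}$.
On $\mathcal{E}$, ratios of consecutive binomial probabilities give
\[
\tPr(D=j|\mathcal{F})=(1+O(N^{-1/12}))\tPr(D=0|\mathcal{F}).
\]
Off $\mathcal{E}$, Hoeffding's inequality bounds $\tPr(D=j|\mathcal{F})$ by $2\exp(-N^{1/3})$, which is negligible by \eqref{eq:regular}.
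Undoing the reweighting gives, uniformly in this range,
\begin{equation}\label{eq:ratio}
\Pr(D=j)=(1+o(1))z_N^j\Pr(D=0).
\end{equation}
For all $j$, \eqref{eq:regular} also gives $\Pr(D=j)\leq N^{O(1)}z_N^j\Pr(D=0)$.
Since $1\leq z<q$, for every $\xi>0$ there is an $M$ such that, for large $N$,
\[
\sum_{|j|>M}q^{-|j|}\Pr(D=j)\leq\xi\Pr(D=0).
\]
Use $\varphi_{\mathcal{F}}(j)\geq1-q^j$ for $j<-M$ and $P_\infty(j)\leq q^{-j}$ for $j>M$.
For any fixed $J\geq M$, we obtain
\[
\frac{F-\Ex P_\infty(D)}{\Pr(D=0)}\geq
\inf_{\mathcal{E}}\sum_{j=-M}^Jz^j\varphi_{\mathcal{F}}(j)-\sum_{j=-M}^Mz^jP_\infty(j)-\xi-o(1).
\]
On $j\geq-M$, the weight $z^{\min\{j,M\}}$ is a nonnegative combination of the indicators $\mathbf{1}_{j\geq j_0}$ with $|j_0|\leq M$.
For suitable $J$, the second part of Lemma~\ref{lemma:pool} therefore bounds the right side below by $-2\xi-o(1)$.
For $F^*$, use the first part of that lemma term by term.
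This proves \eqref{eq:theorem}.

When $D=0$, the erased columns of a uniform parity-check matrix have nullity one with probability at least $1/(2q)$.
One more check then removes the ambiguity with probability $1-1/q$.
Hence
\[
\Pf(N-K)-\Pf(N-K+1)\geq\Pr(D=0)/(8q),
\]
and \eqref{eq:sandwich} follows.
\end{IEEEproof}

\section{Queueing Behavior}\label{section:queue}

Consider the queue of~\cite{PCPN}.
A packet arrives during each block with probability $\gamma$, and a decoded block completes the head packet with probability $\rho_r$.
Failed blocks are discarded and sent again.
We scramble each attempt with a fresh uniform key known to both ends, so that the message is uniform given the past.
For $\omega=1$, errors are assumed to be detected.

Let $Q_s$ be the queue length after $s$ blocks under an arbitrary code.
Let $Q'_s$ be its counterpart, with the same initial state and payload, when the failure probability given the two boundary states is the left side of \eqref{eq:sandwich}.
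This describes a random linear code that receives one free parity check in a fraction $\zeta$ of its blocks.
It is a quasi-birth-death process of the kind solved in~\cite{PCPN}.

\begin{corollary}
In either case of Lemma~\ref{lemma:regular}, let $q\geq q_0$ and $\zeta\in(0,1)$.
For all large $N$, every code satisfies
\[
\Pr(Q_s>\tau)\geq\Pr(Q'_s>\tau)\qquad\text{for all }s,\tau,\gamma,\rho_r.
\]
The same holds for every prime power $q$ if only correctable patterns are accepted.
\end{corollary}

\begin{IEEEproof}
Give both systems the same boundary states, arrivals and packet completion variables.
By Theorem~\ref{theorem:main}, their failures can be coupled so that the second system succeeds whenever the first does.
The queue recursion is monotone, so $Q_s\geq Q'_s$ for all $s$.
\end{IEEEproof}

The ordering passes to stationary tails and their decay rates whenever these exist.

A rateless code instead maps each message to an infinite sequence.
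Its service time $T$ is the number of channel uses until only one message is consistent with the output.

\begin{corollary}
Fix $\alpha,\beta$ and a prime power $q\geq q_0$.
As $K\to\infty$, the random linear rateless code minimizes $\Ex T$ up to an additive $o(1)$ among all rateless codes with $q^K$ messages.
If $\varepsilon_g=\varepsilon_b=\varepsilon$, then
\[
\inf\Ex T=\frac1{1-\varepsilon}\Big(K+\sum_{i\geq1}\frac1{q^i-1}\Big)+o(1).
\]
The same holds for every prime power if the receiver waits for a correctable pattern.
\end{corollary}

\begin{IEEEproof}
Let $F_N$ and $D_N$ refer to the first $N$ symbols, so that $\Ex T=\sum_NF_N$.
The random linear code has $F_N\leq\Ex P_\infty(D_N)$.
For any code, \eqref{eq:theorem} holds uniformly in the window $|N-K/R(1)|\leq K^{2/3}$, because every sequence in that window is regular.
Outside it, we use $F_N\geq\Ex P_\infty(D_N)-\Ex q^{-|D_N|}$.

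From any history, $D_N$ spends an expected time at most $1/(1-\varepsilon_b)$ at each value.
The errors inside the window thus sum to $o(1)$.
By Chebyshev's inequality, a fixed value is visited outside the window with vanishing probability.
Dominated convergence disposes of the other errors.

In the memoryless case, the expected time at each value is $1/(1-\varepsilon)$.
Also, $P_\infty(j)=1$ for $j<0$, and $\sum_{j\geq0}P_\infty(j)=\sum_{i\geq1}1/(q^i-1)$ by \eqref{eq:diff}.
\end{IEEEproof}

\section{Performance Evaluation}

The theorem measures exactly how far the Singleton converse $\Pr(D<0)$ is from being attainable.
Take $\omega=0$ and $1<z<q$.
Then $P_\infty(j)=\Pr(\Theta>j)$, where $\Theta$ is a sum of independent geometric variables on $\{0,1,\ldots\}$ with ratios $q^{-1},q^{-2},\ldots$.
Summing \eqref{eq:ratio}, with the tail bound that follows it, gives
\[
\frac{\min F}{\Pr(D<0)}\longrightarrow\Ex z^\Theta=\prod_{i\geq1}\frac{1-q^{-i}}{1-zq^{-i}}
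\]
for $q\geq q_0$.
The same limit holds for $F^*$ and every prime power.
Channel memory enters only through $z$, which equals $(1-R)(1-\varepsilon)/(R\varepsilon)$ in the memoryless case.

For binary codes, at least $71.1\%$ of the patterns with zero surplus are uncorrectable once $K$ and $N-K$ are large.
On a memoryless channel, waiting for a correctable pattern costs at least $1.6066$ extra received bits on average for large $K$.

Some restriction on $q$ is necessary under the average criteria.
At zero surplus, independent uniform binary codewords have limiting failure probability $1-e^{-1}\approx0.632$ for $\omega=0$ and $e^{-1}\approx0.368$ for $\omega=1$.
The corresponding values of $P_\infty(0)$ are about $0.711$ and $0.390$.
For $\omega=0$, the advantage holds at every surplus $j\geq0$, since $\exp(-2^{-j})>\prod_{i>j}(1-2^{-i})$.
Thus \eqref{eq:theorem} fails for $F$ when $q=2$.

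\section{Conclusions}

Over large fields, and in the rate ranges considered here, queueing calculations based on long random linear codes describe the best that any code with the same parameters can do, to within a vanishing fraction of a parity symbol.
Over small fields, the same is true when decodability may not depend on the message.
Our converse is asymptotic in the block length, and the proof gives no practical value of $q_0$.
Under the average criteria, it leaves the prime powers $3\leq q<q_0$ unresolved, as well as code sizes that are not powers of $q$.

\end{document}
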